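# How Fast Should a Classifier Learn Its Error? From Value Iteration to Q-Learning in Learning Classifier Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In accuracy-based Learning Classifier Systems (LCS) each classifier learns a prediction and an error, and the errors influence how the predictions are mixed. We ask whether convergence of LCS Value Iteration carries over to LCS Q-Learning, and show that this depends on the ratio κ of the error's learning rate to the prediction's. For every κ we determine exactly which mixing rules guarantee convergence under the usual step-size conditions. With absolute errors, the guarantee carries over for all rules if and only if κ = 2. With equal rates, as in XCS, no rule that uses the errors has such a guarantee. With squared errors, none has it at any ratio. We also give an on-policy example with a common step size in which Value Iteration is a contraction, yet Q-Learning with equal rates almost surely fails to converge.

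## 1 Introduction

Drugowitsch and Barry [4] studied Value Iteration with overlapping averaging classifiers. They proved convergence for constant mixing weights and, subject to a conjecture, for weights computed from the classifiers' errors. Their plan, developed further in [3], was to settle the deterministic iteration first and then treat Q-Learning as its stochastic approximation.

We examine the second half of that plan. Value Iteration computes errors exactly, whereas Q-Learning has to learn them at some rate. This rate has no effect on the fixed points, and XCS [16] sets it equal to the rate of the predictions. Does it matter?

To answer this we assign to each mixing rule a *width* $c$, which measures how strongly it responds to errors. For absolute errors and $c>0$, Value Iteration always converges if and only if $c\le 1/2$. For such a rule, Q-Learning always converges if and only if

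$$\frac1{1-c}\le\kappa\le\frac1c .$$

The error can therefore be learned too slowly or too quickly, and only $\kappa=2$ serves all rules.

Convergence of Q-Learning is known for tables [13], state aggregation [14] and non-expansive interpolation [12]. None of these results involves a learned error. The divergent LCS of Wada et al. [15] inherits the off-policy instability of linear approximation, which is a different mechanism from ours. That the mean plus or minus half the mean absolute deviation is monotone is known from risk theory [8], and this underlies our positive result for Value Iteration. Huang and Haskell [6] learn such risk measures by an inner loop within tabular Q-Learning. To our knowledge, the exact range of learning rates and the separation of the two algorithms are new.

After defining the algorithms, we prove that the conditions on the width are sufficient and then that they are necessary. We finish with the case in which all parameters share one step size.

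## 2 LCS Value Iteration and Q-Learning

### 2.1 The Reinforcement Learning Framework

We consider a finite Markov decision process with discount factor $\gamma\in(0,1)$, whose available actions may depend on the state. A *transition* $\omega=(x,j)$ consists of a state-action pair $x$ and a next state $j$, and has reward $r(\omega)$. Transitions $\omega_1,\omega_2,\dots$ are sampled independently, with $x$ drawn from a positive distribution $\pi$ and $j$ from the transition probabilities.

Classifier $k$ matches a non-empty set $S_k$ of pairs, and every pair is matched by some classifier. We write $\mathbb E_k$ for the expectation given $x\in S_k$. A *problem* consists of the decision process, $\gamma$, $\pi$ and a fixed finite population of classifiers.

### 2.2 Mixing Rules

Classifier $k$ holds a prediction $w_k\in\mathbb R$ and an error $\varepsilon_k\ge0$. The vector of these parameters is $\theta$.

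**Definition 2.1.** A *mixing rule* $F$ gives, for each $m\ge1$, a locally Lipschitz function of $(w_1,\varepsilon_1,\dots,w_m,\varepsilon_m)$. Its value lies between the smallest and the largest prediction. Adding a constant to all predictions adds that constant to its value.

Any weighted average whose weights are locally Lipschitz functions of the errors is a mixing rule. The weights may also depend on differences between predictions.

The action value $Q_\theta(x)$ is $F$ applied to the classifiers that match $x$. The *target* of a transition is

$$P_\theta(\omega)=r(\omega)+\gamma\max_a Q_\theta(j,a).$$

### 2.3 The Two Algorithms

Fix an exponent $q\ge1$. XCS uses $q=1$, and [4] uses $q=2$. *Value Iteration* replaces the parameters of all classifiers by

$$w_k'=\mathbb E_kP_\theta,\qquad \varepsilon_k'=\mathbb E_k|P_\theta-w_k'|^q. \tag{1}$$

*Q-Learning with ratio* $\kappa>0$ computes $P_t=P_{\theta_t}(\omega_t)$ and updates each matching classifier by

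$$w_k'=w_k+\beta_{k,t}(P_t-w_k),\qquad \varepsilon_k'=\varepsilon_k+\kappa\beta_{k,t}\big(|P_t-w_k|^q-\varepsilon_k\big). \tag{2}$$

The step sizes are fixed in advance. As in the tabular theory [13], they may differ between classifiers, subject to

$$0\le\beta_{k,t}\le\min\{1,1/\kappa\},\qquad \sum_t\beta_{k,t}=\infty,\qquad\sum_t\beta_{k,t}^2<\infty. \tag{3}$$

The iterates are bounded, because for any $M\ge\max|r|/(1-\gamma)$ both algorithms preserve the box

$$\mathcal B=\{\theta:\ |w_k|\le M,\ 0\le\varepsilon_k\le(2M)^q\text{ for all }k\}.$$

**Definition 2.2.** A rule is *safe for Value Iteration* if (1) converges on every problem from all initial parameters. It is *safe for Q-Learning with ratio $\kappa$* if (2) converges almost surely on every problem, from all initial parameters, for all step sizes satisfying (3).

## 3 Convergence Considerations

### 3.1 The Width of a Mixing Rule

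For $c\ge0$ we call $u_k^\pm=w_k\pm c\varepsilon_k$ the *endpoints* of classifier $k$, and put

$$\|\theta\|_c=\max_{k,\pm}|u_k^\pm|=\max_k\big(|w_k|+c|\varepsilon_k|\big).$$

**Definition 3.1.** The *width* $c(F)$ is the least $c\ge0$ for which $|F(\theta)-F(\theta')|\le\|\theta-\theta'\|_c$ always holds. If there is no such $c$, the width is infinite.

A rule of width zero ignores the errors. The first part of the next lemma is the familiar link between monotonicity and non-expansion, found in [2] and [4, Lemma 3.2].

**Lemma 3.1.** *Let $c\ge0$.*

1. *We have $c(F)\le c$ if and only if $F$ is a non-decreasing function of the endpoints.*
2. *If $c(F)>c$, then $F$ is differentiable at some point $\bar\theta$ with positive errors at which, for some classifier $k$, the derivatives $F_w=\partial F/\partial w_k$ and $F_\varepsilon=\partial F/\partial\varepsilon_k$ satisfy*
$$F_w<0\quad\text{or}\quad|F_\varepsilon|>cF_w. \tag{4}$$

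*Proof.* Write $\theta+d$ for $\theta$ with all predictions raised by $d$. If $\|\theta'-\theta\|_c=d$, the endpoints of $\theta'$ lie between those of $\theta-d$ and $\theta+d$. A non-decreasing rule therefore has width at most $c$. Conversely, let $c(F)\le c$, and let the endpoints of $\theta'-\theta$ lie in $[0,2d]$. Then $\|\theta'-(\theta+d)\|_c\le d$, so $F(\theta')\ge F(\theta+d)-d=F(\theta)$.

For the second part, suppose that (4) never occurs. The derivatives with respect to the predictions sum to 1. Hence, at every point of differentiability with positive errors, the derivative in a direction $v$ has absolute value at most $\|v\|_c$. By Rademacher's theorem we can integrate this bound along almost every segment, and continuity gives $c(F)\le c$. □

Every finite width occurs. Borrowing interval intersection from clock synchronisation [7], define

$$F^c=\tfrac12\Big(\max_k(w_k-c\varepsilon_k)+\min_k(w_k+c\varepsilon_k)\Big). \tag{5}$$

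If $j$ attains the maximum and $l$ the minimum, then $w_l\le F^c\le w_j$, so this is a mixing rule. Its width is at most $c$ by Lemma 3.1. For two classifiers with $w_1<w_2$ and nearly equal errors,

$$F^c=\tfrac12(w_1+w_2)+\tfrac c2(\varepsilon_1-\varepsilon_2). \tag{6}$$

This shifts the average towards the more accurate classifier, and shows that the width is exactly $c$.

### 3.2 Sufficient Conditions

If $c(F)\le c$, then every transition satisfies

$$|P_\theta(\omega)-P_{\theta'}(\omega)|\le\gamma\|\theta-\theta'\|_c. \tag{7}$$

For $0<\lambda<1$ and $c\le\min\{\lambda,1-\lambda\}$, define

$$H_\pm(P,w)=\lambda P+(1-\lambda)w\pm c|P-w|.$$

These functions are non-decreasing in each argument and commute with adding a constant to both. Hence

$$|H_\pm(P,w)-H_\pm(P',w')|\le\max\{|P-P'|,|w-w'|\}. \tag{8}$$

**Lemma 3.2.** *Suppose that $c(F)=0$, or that $q=1$ and $c(F)\le1/2$. Then Value Iteration converges to its unique fixed point $\theta^*$.*

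*Proof.* Let $c=c(F)$. If $c=0$, the predictions contract by (7), and the new errors are continuous functions of the old predictions. Otherwise take $\lambda=1/2$. The new endpoints are $\mathbb E_kH_\pm(P_\theta,\mathbb E_kP_\theta)$. By (7) and (8), the iteration is a contraction in $\|\cdot\|_c$ with modulus $\gamma$. □

For Q-Learning we use a standard fact about running averages.

**Lemma 3.3.** *Let $y_{t+1}=(1-\alpha_t)y_t+\alpha_t(e_t+n_t)$, where $\alpha_t\in[0,1]$, $\sum\alpha_t=\infty$ and $\sum\alpha_tn_t$ converges. Then $\limsup|y_t|\le\limsup|e_t|$.*

*Proof.* Put $R_t=\sum_{s\ge t}\alpha_sn_s$ and $z_t=y_t+R_t$. Then $z_{t+1}=(1-\alpha_t)z_t+\alpha_t(e_t+R_t)$. The claim follows because $R_t\to0$ and $\prod_{s\ge t}(1-\alpha_s)=0$ for every $t$. □

The critical width will be

$$c^*(\kappa)=\max\big\{0,\ \min\{1/\kappa,\ 1-1/\kappa\}\big\}.$$

**Lemma 3.4.** *Suppose that $c(F)=0$, or that $q=1$ and $c(F)\le c^*(\kappa)$. Then Q-Learning converges to $\theta^*$ almost surely.*

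*Proof.* As in [11], we compare the targets with those of the fixed point, $P_t^*=P_{\theta^*}(\omega_t)$. Let $\alpha_{k,t}=\beta_{k,t}$ if $k$ matches at time $t$, and $\alpha_{k,t}=0$ otherwise. By (3), the series $\sum_t\beta_{k,t}\phi(\omega_t)$ converges almost surely for every function $\phi$ of mean zero. Taking $\phi=1_{S_k}-\pi(S_k)$ and $\phi=1_{S_k}(f-\mathbb E_kf)$ shows that, almost surely,

$$\sum_t\alpha_{k,t}=\infty\quad\text{and}\quad\sum_t\alpha_{k,t}\big(f(\omega_t)-\mathbb E_kf\big)\text{ converges.} \tag{9}$$

There are finitely many transitions, so one null set serves all $k$ and all functions $f$. Fix a sample path outside it.

Let $c=c(F)$ and $D=\limsup\|\theta_t-\theta^*\|_c<\infty$. Apply Lemma 3.3 to $w_{k,t}-w_k^*$, with $e_t=P_t-P_t^*$ and $n_t=P_t^*-w_k^*$. By (7),

$$\limsup|w_{k,t}-w_k^*|\le\gamma D. \tag{10}$$

If $c=0$, this gives $D=0$. The errors then converge by Lemma 3.3, with $e_t=|P_t-w_{k,t}|^q-|P_t^*-w_k^*|^q\to0$.

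If $c>0$, take $\lambda=1/\kappa$. Combining the two updates in (2) gives the identity

$$u^\pm_{k,t+1}=(1-\kappa\alpha_{k,t})\,u^\pm_{k,t}+\kappa\alpha_{k,t}\,H_\pm(P_t,w_{k,t}).$$

Moreover, $\mathbb E_kH_\pm(P_{\theta^*},w_k^*)=w_k^*\pm c\varepsilon_k^*$. Lemma 3.3 therefore applies to the deviation of each endpoint from its fixed-point value, with

$$e_t=H_\pm(P_t,w_{k,t})-H_\pm(P_t^*,w_k^*).$$

By (7), (8) and (10), $\limsup|e_t|\le\gamma D$. Thus $D\le\gamma D$, and $D=0$. □

The sampling enters only through (9). This property also holds along a trajectory of a fixed policy with an irreducible chain and stationary distribution $\pi$, if the step sizes are non-increasing. To see this, solve the Poisson equation for $\phi$ and sum by parts.

### 3.3 A Necessary Condition for Value Iteration

Fix a point $\bar\theta=(\bar w_k,\bar\varepsilon_k)_{k\le m}$ as in Lemma 3.1. We refer to the classifier that satisfies (4) as classifier 1.

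A *star* is a set of states with one action each, matched by $m$ classifiers. One state, the *hub*, is matched by all of them, and every other state by exactly one. The states carry sampling weights and numbers $X(i)$ such that

$$\mathbb E_kX=\bar w_k,\qquad\mathbb E_k|X-\bar w_k|^q=\bar\varepsilon_k,\qquad X\ne\bar w_1\text{ on }S_1.$$

The *slope* at $i\in S_1$ is the derivative of $|\cdot|^q$ at $X(i)-\bar w_1$. One state of $S_1$ other than the hub is called the *probe*. Let $\rho$ be its probability within $S_1$, let $\xi$ be its slope, and let $\bar\xi$ be the mean slope over $S_1$. Appendix A proves the following.

**Lemma 3.5.** *For $q=1$ there are stars with either $\xi=1$ or $\xi=-1$, as desired, and with $\bar\xi$ arbitrarily close to any given number in $[-1,1]$. For $q>1$ there are stars with $\xi$ arbitrarily large of either sign and $\bar\xi$ arbitrarily close to $0$.*

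To *fit* a star to given targets means to set its parameters as in (1). The next proof follows Gordon's idea [5] of feeding an expansion back into itself.

**Lemma 3.6.** *Suppose that $q=1$ and $c(F)>1/2$, or that $q>1$ and $c(F)>0$. Then Value Iteration has a cycle of length two on a deterministic problem with one action.*

*Proof.* By (4) and Lemma 3.5, there is a star with

$$F_w+F_\varepsilon(\xi-\bar\xi)<0.$$

When the star is fitted to $X$, the derivative of the hub's value with respect to the probe's target is $\rho$ times this quantity. Now lower all targets except the probe's by a small $\delta>0$. This is the same as lowering all of them and then raising the probe's, so the hub's value falls by some $d>\delta$. Set $\gamma=\delta/d$.

Take two copies of the star, and an absorbing state with zero reward and its own classifier. Each probe $i$ leads to the absorbing state with reward $X(i)$. Every other state $i$ of a copy leads to the hub of the other copy with reward $X(i)-\gamma F(\bar\theta)$.

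Start with one copy fitted to $X$, the other fitted to the lowered targets, and the absorbing state at value 0. The two copies exchange their parameters at every step. □

In [4] errors are measured against expected targets rather than sampled ones. Lemmas 3.2 and 3.6 hold for that version too, as the first needs only (7) and the second is deterministic.

### 3.4 A Necessary Condition for Q-Learning

For widths up to $1/2$, a fitted star never amplifies a change in its targets. We show that a star which is still learning can do so. To *train* it for time $\tau$ on fixed targets $P$ means to follow

$$\dot w_k=\mathbb E_kP-w_k,\qquad\dot\varepsilon_k=\kappa\big(\mathbb E_k|P-w_k|^q-\varepsilon_k\big). \tag{11}$$

Fitting is the limit $\tau\to\infty$. For $\delta>0$, let $X_{\rm all}=X-\delta$, and let $X_{\rm rest}$ equal $X$ at the probe and $X-\delta$ elsewhere.

**Lemma 3.7.** *Suppose that $q=1$ and $c(F)>c^*(\kappa)$, or that $q>1$ and $c(F)>0$. Then there are a star and numbers $\tau>0$ and $d>\delta>0$ such that one of the following procedures leaves the hub at value $F(\bar\theta)-d$.*

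- *(I) Fit the star to $X_{\rm all}$, then train it on $X_{\rm rest}$ for time $\tau$.*
- *(II) Fit the star to $X_{\rm rest}$, then train it on $X_{\rm all}$ for time $\tau$.*

*Proof.* Fit a star to $X$ with $v_0$ added at the probe. Then train it for time $t$ on $X$ with $v_1$ added at the probe. Only classifier 1 is affected. Its parameters are smooth in $(v_0,v_1)$ near zero, since $X\ne\bar w_1$ on $S_1$. Their derivatives $\hat w,\hat\varepsilon$ with respect to $v_1$ at zero satisfy

$$\dot{\hat w}=\rho-\hat w,\qquad\dot{\hat\varepsilon}=\kappa(\rho\xi-\bar\xi\hat w-\hat\varepsilon),\qquad\hat w(0)=\hat\varepsilon(0)=0.$$

Put $g=F_w\hat w+F_\varepsilon\hat\varepsilon$. When $v_0=v_1$ the star stays fitted, so in general the hub's value is

$$F(\bar\theta)+g(\infty)v_0+g(t)(v_1-v_0)+o(|v_0|+|v_1|). \tag{12}$$

Solving the linear equations gives

$$\frac{e^t\dot g(t)}{\rho}=F_w+\kappa F_\varepsilon\xi\,e^{(1-\kappa)t}-\kappa F_\varepsilon\bar\xi\int_0^te^{(1-\kappa)s}\,ds. \tag{13}$$

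Using (4) and Lemma 3.5, we choose the star so that (13) is negative either at $t=0$ or for all large $t$.

If $F_\varepsilon=0$, then $F_w<0$ and any star will do. If $F_\varepsilon\ne0$ and $q>1$, a large $\xi$ of suitable sign makes (13) negative at $t=0$. In the remaining case $q=1$, and we take $\xi=-\operatorname{sgn}F_\varepsilon$ and $\bar\xi$ close to $\operatorname{sgn}F_\varepsilon$. Then:

- For $\kappa\ge2$, the value at $t=0$ is $F_w-\kappa|F_\varepsilon|<0$.
- For $1<\kappa<2$, the limit as $t\to\infty$ is close to $F_w-\frac{\kappa}{\kappa-1}|F_\varepsilon|<0$.
- For $\kappa\le1$, that limit is $-\infty$.

Hence some $\tau>0$ satisfies $g(\tau)<0$ or $g(\infty)-g(\tau)<0$. Apart from a common shift by $-\delta$, procedure (I) has $(v_0,v_1)=(0,\delta)$ and procedure (II) has $(v_0,v_1)=(\delta,0)$. For small $\delta$, the claim follows from (12). □

This overshoot is only transient. To make it recur, we store it in other classifiers and feed it back. The use of an update schedule to expose such an effect goes back to Chazan and Miranker [1].

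**Lemma 3.8.** *Under the hypothesis of Lemma 3.7, there are a problem, initial parameters and step sizes satisfying (3) for which the action values fail to converge with probability at least $1/2$.*

*Proof.* Take the star of Lemma 3.7, and choose $\gamma<1$ with $\gamma^4d>\delta$. Add states $A,B,R,G,Z$, and use the following deterministic transitions.

| State and action | Next state | Reward |
|---|---|---|
| the probe $i$ | $A$ | $X(i)$ |
| any other state $i$ of the star | $B$ | $X(i)$ |
| $A$ or $B$ | $R$ | $0$ |
| $R$ | $G$ | $0$ |
| $G$, go | the hub | $-\gamma F(\bar\theta)$ |
| $G$, stop | $Z$ | $-\delta/\gamma^3$ |
| $Z$ | $Z$ | $0$ |

Each new pair has a positive sampling weight and its own classifier. The classifiers of $Z$ and $(G,\text{stop})$ start at their exact values with zero error, so they never change. They may have any step sizes satisfying (3).

We denote the other four new predictions by $A,B,R,G$. To *load* one of them means to fit its classifier, which has the effect

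$$A\leftarrow\gamma R,\qquad B\leftarrow\gamma R,\qquad R\leftarrow\gamma\max\{G,-\delta/\gamma^3\},\qquad G\leftarrow\gamma\big(Q(\text{hub})-F(\bar\theta)\big).$$

A *round* consists of the following operations, in order.

1. Load $B$, then fit the star.
2. Load $A$, then load $R$.
3. In case (I) only: fit the star, then load $A$.
4. Train the star for time $\tau$, then load $G$.
5. Load $A$ and $B$, then load $R$.
6. Fit the star, then load $G$.

Suppose first that the round starts with $A=G=0$ and $R=-\delta/\gamma^2$. Step 1 fits the star to $X_{\rm rest}$. Step 2 changes its targets to $X_{\rm all}$ and sets $R=0$. Step 3, if present, fits it to $X_{\rm all}$ and changes the targets back to $X_{\rm rest}$. In both cases step 4 completes the procedure of Lemma 3.7 and gives

$$G=-\gamma d<-\delta/\gamma^3.$$

Next, let the round start anywhere in the set

$$\mathcal U=\{\theta\in\mathcal B:\ |A|\le e,\ |G|\le e,\ |R+\delta/\gamma^2|\le e\},$$

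with $G=G_0$. The initial values of $B$ and of the star's parameters are overwritten in step 1. By continuity we can choose $0<e<\delta/(3\gamma^2)$ so small that step 4 always gives $G<-\delta/\gamma^3$. Step 2 sets $R=\gamma G_0$, and so the round ends with

$$A=\gamma^2G_0,\qquad R=-\delta/\gamma^2,\qquad G=\gamma^4G_0.$$

Thus a round maps $\mathcal U$ into itself, with a margin of at least $(1-\gamma^2)e$ in each of the three inequalities.

By Appendix B, each operation can be simulated by a finite block of predetermined steps of (2), uniformly over $\mathcal B$. The inaccuracy, the failure probability and the sum of squared step sizes can all be made arbitrarily small. The operations are uniformly continuous on $\mathcal B$, so the same holds for a whole round.

We can therefore simulate round $n=1,2,\dots$ with squared step sizes summing to at most $2^{-n}$, and so that from any point of $\mathcal U$, with probability at least $1-2^{-n-1}$, it has $|R|\le2e$ after step 2 and ends in $\mathcal U$. Every classifier involved receives step sizes summing to at least 1 in each round, so (3) holds.

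Starting in $\mathcal U$, all rounds succeed with probability at least $1/2$. In that event the value of $R$ is infinitely often at least $-2e$, and infinitely often at most $e-\delta/\gamma^2<-2e$. □

### 3.5 The Safe Mixing Rules

Lemmas 3.2, 3.4, 3.6 and 3.8 together give the main result.

**Theorem 3.9.** *Let $F$ be a mixing rule and $\kappa>0$.*

1. *For $q=1$, the rule is safe for Value Iteration if and only if $c(F)\le1/2$. It is safe for Q-Learning with ratio $\kappa$ if and only if*
$$c(F)\le\max\big\{0,\ \min\{1/\kappa,\ 1-1/\kappa\}\big\}.$$
2. *For $q>1$, it is safe for either algorithm if and only if $c(F)=0$, that is, if and only if it is a non-decreasing function of the predictions alone.*

*In all safe cases the limit is the unique fixed point of (1).*

**Corollary 3.10.** *Let $q=1$. Safety for Value Iteration implies safety for Q-Learning, for all mixing rules, if and only if $\kappa=2$. For $\kappa\le1$, no rule that depends on the errors is safe for Q-Learning.*

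*Proof.* The rule $F^{1/2}$ has width $1/2$, and $c^*(\kappa)=1/2$ only at $\kappa=2$. For $\kappa\le1$ we have $c^*(\kappa)=0$. □

The recursion (2) with $q=1$ and $\kappa=2$ is already used for another purpose. TCP tracks the mean and the mean deviation of round-trip times with gains $1/8$ and $1/4$ [9].

### 3.6 A Common Step Size

Lemma 3.8 lets different classifiers learn at different times. We now show that equal rates can fail without such a schedule. Let $q=\kappa=1$ and $\beta_{k,t}=1/(t+1)$. The expected direction of the update is the vector field $h$ with components

$$h_k(\theta)=\pi(S_k)\big(\mathbb E_kP_\theta-w_k,\ \ \mathbb E_k|P_\theta-w_k|-\varepsilon_k\big).$$

Its zeros are the fixed points of (1).

We use Pemantle's theorem [10, Theorem 1] in the following form. Let $\theta_{t+1}=\theta_t+(h(\theta_t)+N_t)/(t+1)$, where $N_t$ is a bounded martingale difference. Suppose that $h$ is $C^2$ near a zero $\theta^*$, and that its Jacobian there has an eigenvalue with positive real part. Suppose also that, while $\theta_t$ is near $\theta^*$, the conditional mean of $\max\{N_t\cdot v,0\}$ is bounded away from zero uniformly over unit vectors $v$. Then $\theta_t\to\theta^*$ has probability zero.

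**Theorem 3.11.** *For every $c\in(\sqrt2-1,\,1/2]$ there is a problem with one action, sampled from its stationary distribution, on which Q-Learning with the rule $F^c$ and the above step sizes almost surely fails to converge, from all initial parameters.*

On the same problem, Value Iteration is a contraction and Q-Learning with $\kappa=2$ converges, by Lemmas 3.2 and 3.4.

*Proof.* We will choose $\eta\in(0,1/3)$, $n$ and $\gamma$ below. The states are $(j,\sigma)$ with $j\in\mathbb Z/n\mathbb Z$ and $\sigma\in\{-1,0,1\}$. State $(j,\sigma)$ gives reward $\sigma$ and leads to $(j+1,\sigma')$, where $\sigma'=-1,0,1$ with probabilities $\eta,1-2\eta,\eta$. Classifier $(j,\pm)$ matches the two states $(j,0)$ and $(j,\pm1)$.

*The fixed point.* Put $W=\eta/(1-\eta)<1/2$. Substitution in (1) shows that the fixed point has $w^*_{j,\pm}=\pm W$, a common error $\varepsilon^*>0$, and $Q(j,\sigma)=\sigma W$. Its targets are $\sigma+\gamma\sigma'W$.

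For classifier $(j,-)$, the target is strictly above the prediction when $\sigma=0$ and strictly below it when $\sigma=-1$. The mean sign of the difference is $\bar\xi=(1-3\eta)/(1-\eta)$. For $(j,+)$ the signs are reversed. By these strict inequalities and (6), $h$ is affine near $\theta^*$.

*Instability.* A small perturbation $(\hat w,\hat\varepsilon)$ changes the stationary mean of $Q(j,\cdot)$ by

$$y_j=\tfrac12(\hat w_{j,-}+\hat w_{j,+})+\tfrac c2(1-2\eta)(\hat\varepsilon_{j,-}-\hat\varepsilon_{j,+}).$$

Apart from the common factor $\pi(S_k)=(1-\eta)/n$, the field at classifier $(j,\pm)$ is then

$$\big(\gamma y_{j+1}-\hat w_{j,\pm},\ \ \mp\bar\xi(\gamma y_{j+1}-\hat w_{j,\pm})-\hat\varepsilon_{j,\pm}\big).$$

Let $\zeta^n=1$ and $b=c(1-2\eta)\bar\xi$. The vector given by

$$\hat w_{j,\pm}=\zeta^j,\qquad \hat\varepsilon_{j,\pm}=\mp\frac{\bar\xi s}{1+s}\zeta^j$$

is an eigenvector of this linear map, with eigenvalue $s$, provided that

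$$\Lambda(s):=\frac{(1+s)^2}{1+(1+b)s}=\gamma\zeta.$$

Since $c>\sqrt2-1$, we can choose $\eta$ so small that $(1+b)^2>2$. For small real $v\ne0$ we then have

$$|\Lambda(\mathrm iv)|^2=\frac{(1+v^2)^2}{1+(1+b)^2v^2}<1.$$

So $0<|\Lambda|<1$ on a non-empty open subset of $\{\operatorname{Re}s>0\}$. By the open mapping theorem, its image contains a point $\gamma\zeta$ with $0<\gamma<1$ and $\zeta$ a root of unity. We use this $\gamma$ and any $n\ge2$ with $\zeta^n=1$.

*The noise.* At $\theta^*$, transitions from $(j,-1)$ update only classifier $(j,-)$. They do so in the directions $(D,-D-\varepsilon^*)$ for three distinct values of $D$, and these span the plane. The same holds symmetrically for $(j,+)$. The update directions thus have mean zero and span the parameter space. This gives Pemantle's noise condition at $\theta^*$, and by continuity near it. Hence convergence to $\theta^*$ has probability zero.

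Finally, $\sum N_t/(t+1)$ converges almost surely, so any limit of $\theta_t$ must be a zero of $h$. By Lemma 3.2, the only zero is $\theta^*$. □

The constant $\sqrt2-1$ is exact for this kind of instability. Call $\theta^*$ *regular* if every target is differentiable in $\theta$ there and differs from the predictions of the classifiers that match its transition.

**Theorem 3.12.** *Let $q=\kappa=1$ and $c(F)\le\sqrt2-1$. On every problem with a regular fixed point, all eigenvalues of the Jacobian of $h$ at that point have negative real part.*

*Proof.* Put $c=\sqrt2-1$. Let $(\hat w,\hat\varepsilon)$ be a complex eigenvector whose eigenvalue $s$ has $\operatorname{Re}s\ge0$, and let $L=\max_{k,\pm}|\hat w_k\pm c\hat\varepsilon_k|>0$. By (7), the derivative of a target is a linear combination of the endpoints with absolute coefficients summing to at most $\gamma$. Its value $\hat P$ on the eigenvector therefore satisfies $|\hat P|\le\gamma L$.

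Fix $k$, and put $z=s/\pi(S_k)$ and $\chi=\operatorname{sgn}(P_{\theta^*}-w_k^*)$. The eigenvalue equations are

$$(1+z)\hat w_k=\mathbb E_k\hat P,\qquad(1+z)\hat\varepsilon_k=\mathbb E_k[\chi(\hat P-\hat w_k)].$$

For either choice of sign, put $x=\pm c\,\mathbb E_k\chi$, $V=1\pm c\chi$ and $U=V-x$. Then $U>0$, $\mathbb E_kU=1$, and

$$\hat w_k\pm c\hat\varepsilon_k=\frac{\mathbb E_k[(U+Vz)\hat P]}{(1+z)^2}.$$

As $\chi^2=1$, we have $\mathbb E_k[1/U]=(1-2x)/((1-x)^2-c^2)$. The denominator is positive, and it is at least $x^2$ because $2x+c^2\le2c+c^2=1$. Therefore

$$\mathbb E_k[V^2/U]=1+2x+x^2\,\mathbb E_k[1/U]\le2.$$

By the Cauchy–Schwarz inequality and $\mathbb E_kV\le2$,

$$\big(\mathbb E_k|U+Vz|\big)^2\le\mathbb E_k\frac{|U+Vz|^2}{U}\le1+4\operatorname{Re}z+2|z|^2\le|1+z|^4.$$

This gives $L\le\gamma L$, a contradiction. □

## 4 Conclusion

Convergence of LCS Value Iteration does not by itself imply convergence of LCS Q-Learning. Both guarantees are decided by the width of the mixing rule, but the threshold for Q-Learning depends on the ratio of the learning rates. If classifiers track absolute errors at twice the rate of their predictions, the thresholds coincide and every guarantee carries over.

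These results concern fixed populations of averaging classifiers. They do not model the fitness of XCS, which is a third running average. Safety also refers to all discount factors at once, and our counterexamples may need $\gamma$ close to 1. For equal rates and a common step size, Theorem 3.12 gives only local stability. Whether rules of width at most $\sqrt2-1$ converge globally in that setting remains open.

## A Construction of Stars

*Proof of Lemma 3.5.* Let $D$ be a random variable with finitely many values, none of them zero, such that $\mathbb ED=0$ and $\mathbb E|D|^q=\varepsilon>0$. We first show how to insert a new atom at any point $a$ while keeping these two moments.

Consider the variable that equals $a$ with probability $\eta$, and $sD-\eta a/(1-\eta)$ otherwise. Its mean is zero. As $\eta\to0$, its $q$th absolute moment tends to $s^q\varepsilon$, locally uniformly in $s>0$. By the intermediate value theorem there are values $s_\eta\to1$ for which this moment is exactly $\varepsilon$. For small $\eta$ the old atoms stay non-zero, and their slopes and the mean slope change arbitrarily little.

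We now construct the distribution of $X-\bar w_k$ for each classifier.

- For $k\ne1$, take the values $\pm\bar\varepsilon_k^{1/q}$ with equal probability.
- For $k=1$ and $q=1$, take two values with mean zero and mean absolute value $\bar\varepsilon_1$. The positive value can have any probability $p\in(0,1)$, which gives mean slope $2p-1$. Either value can serve as the probe.
- For $k=1$ and $q>1$, take $\pm\bar\varepsilon_1^{1/q}$ with equal probability, and insert the probe at a point with the desired slope.

Finally, choose $X(\text{hub})\ne\bar w_1$ and insert an atom at $X(\text{hub})-\bar w_k$ into the $k$th distribution. Rescale the $m$ distributions so that these atoms have equal mass, and identify them as the hub. Every other atom becomes a state of its own. □

## B Simulating Training by Q-Learning

We justify the simulation used in Lemma 3.8. In each operation, the classifiers being changed do not influence their own targets. Give step size zero to all other classifiers that can change. The relevant targets then stay fixed.

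To train for a finite time $T$, use $N$ steps with $\beta_{k,t}=T/(N\pi(S_k))$. For large $N$ these obey the upper bound in (3). They sum to at least $T$, and their squares sum to $O(1/N)$.

The resulting recursion is Euler's scheme for (11) with step $T/N$, plus martingale differences of size $O(1/N)$. By Doob's inequality, the largest partial sum of these differences tends to zero in probability. The field (11) is bounded and Lipschitz on $\mathcal B$, uniformly over targets in $[-M,M]$. By the discrete Gronwall inequality, the final parameters therefore converge in probability to the solution of (11) at time $T$, uniformly over starting points in $\mathcal B$.

As $T\to\infty$, that solution converges to the fitted parameters, again uniformly on $\mathcal B$. Fitting and loading are thus simulated by first choosing $T\ge1$ large and then $N$ large. Since (2) preserves the closed set $\mathcal B$, so do the exact operations.
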